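# Limits of bandwidth selection for local linear graphon estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The bandwidth rule of Chandna et al. (2022) for local linear graphon estimation depends on the integrated squared Laplacian of the graphon. We determine how accurately this bandwidth can be estimated from one network with $n$ nodes and mean degree $d\asymp n^a$, where $0<a\le1$. The graphon is assumed to have Hölder smoothness $s>2$, linearly separated rows, and an integrated squared Laplacian bounded away from zero. Put $\nu=\min(2s-4,s-1)$. If an oracle reveals the latent order of the nodes, the minimax relative error has exact order
$$n^{-4(s-2)/(4s-3)}+n^{-(s-1)/(2s-1)}+(nd)^{-\nu/(2s+1)}.$$
Without the oracle, this rate is attained in polynomial time when $a>2/(2s-1)$. Otherwise the minimax error is $d^{-\nu/2}$, up to arbitrarily small powers of $n$, which is polynomially larger when $a<2/(2s-1)$. The lower bounds allow covariates that measure the latent positions with Gaussian errors of fixed variance. Our selectors use no covariates, but they require $a$, $s$ and the constants defining the class.

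*Some key words*: Exchangeable network; Minimax lower bound; Plug-in bandwidth; Quadratic functional; Sparse network.

## 1. INTRODUCTION

A graphon estimator that pools nodes into neighbourhoods needs a rule for their size. Chandna et al. (2022) obtained one for local linear fitting. They analysed an estimator that is told the latent order of the nodes, and minimized a bound on its mean integrated squared error. For a graphon $f$ and edge density $\rho$, the resulting bandwidth is
$$h^*=\left\{\frac{288}{\rho\,\psi(f)}\right\}^{1/6}n^{2/3},\qquad \psi(f)=\iint_{[0,1]^2}(\Delta f)^2. \tag{1}$$
They estimate $\psi(f)$ by fitting quadratics to sorted eigenvectors of the adjacency matrix. This rule of thumb need not be consistent, as we show in §5. We ask how far any selector can improve on it.

Earlier work on networks does not answer this question. Olhede & Wolfe (2014) gave a degree-based rule of thumb for the network histogram, Song & Olhede (2026) derived bandwidths for multilayer networks, and Li et al. (2020) tuned graphon estimators by cross-validation. Minimax theory is available for edge probabilities and graphons (Gao et al., 2015; Klopp et al., 2017), and there are convergence rates for latent positions and orderings (Giraud et al., 2023; Janssen et al., 2026). To our knowledge, neither a consistent nonparametric estimator of (1) nor a lower bound has been given. The closest results concern independent observations. Bickel & Ritov (1988) found the rates for integrated squared density derivatives, Hall & Marron (1991) gave lower bounds for bandwidth selection, and Cheng (1997) studied estimators for supports with boundaries.

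Two difficulties are specific to networks. First, the Laplacian is taken in the coordinate that makes the latent positions uniform. This coordinate must be learned from $n$ nodes, however many edges there are and even if the order is known. Second, the edges of a node locate it only to within about $d^{-1/2}$, and curvature can hide below this scale. We quantify both effects, and show that the second takes over at mean degree $n^{2/(2s-1)}$. Above this threshold our selector matches the best rate available with the oracle, without assuming monotone degrees or low rank. All proofs are in the Appendix.

## 2. PRELIMINARIES

Let $\xi_1,\ldots,\xi_n$ be independent $\mathrm{Un}[0,1]$ variables. Given these, the edges and covariates are independent, with
$$A_{ij}=A_{ji}\sim\mathrm{Ber}\{\rho f(\xi_i,\xi_j)\}\quad(i<j),\qquad x_i\sim N(\xi_i,\sigma^2),$$
and $A_{ii}=0$. We fix $\sigma>0$, $s>2$, $L\ge2$ and $0<\kappa\le1/3$. We assume that $\rho\le1/L$ and that $d=n\rho\asymp n^a$ for some $a\in(0,1]$.

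Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The Hölder norm $\|\cdot\|_{C^s}$ is the largest of the supremum norms of the partial derivatives of order less than $s$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

DEFINITION 1. *The class $\mathcal F$ consists of the symmetric functions $f\ge0$ on $[0,1]^2$ with $\iint f=1$, $\|f\|_{C^s}\le L$, $\psi(f)\ge\kappa$ and*
$$\|f(u,\cdot)-f(v,\cdot)\|\ge\kappa|u-v|\qquad(0\le u,v\le1). \tag{2}$$

Some condition like (2) is needed for the law of $A$ to determine $h^*$; see Example 1.

A selector $\hat h$, possibly randomized, *attains* a rate $r$ if $\hat h/h^*-1=O_p(r)$ uniformly over $\mathcal F$. We call $r$ a *lower bound* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in\mathcal F}\ \mathrm{pr}(|\hat h/h^*-1|\ge cr)>0,$$
even when $\rho$ and $\sigma$ are known.

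## 3. METHODOLOGY

### 3.1. *Estimating the roughness from two pilot estimators*

Split the nodes into nine groups of size $m=\lfloor n/9\rfloor$, discarding any remainder. Three groups are named $V_0,V_1,V_2$, and the others form two triples. The edge density within $V_0$ replaces $\rho$ throughout the construction, although we continue to write $\rho$.

Let the smoothing width $\ell$ be a negative power of $n$, and define a boundary width $b$, such that
$$\ell\ge\ell_n=\max\{n^{-2/(4s-3)},\,n^{-(1+a)/(2s+1)}\},\qquad b=\max\{C_0\ell,\,n^{-1/(2s-1)}\}. \tag{3}$$
Here $C_0$ is a large constant.

Let $M$ be a smooth even kernel supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil$. Put $M_\ell(t)=M(t/\ell)/\ell$, let $S$ denote convolution with $M_\ell\otimes M_\ell$, and set $\mathcal K=2S-S^2$. This is a twicing kernel (Newey et al., 2004).

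Choose a smooth function $\zeta$ on $[0,\infty)$ that equals one on $[0,5]$, vanishes on $[6,\infty)$, and has $\int z^j\zeta(z)\,dz=0$ for $j=0,\ldots,\lceil s\rceil$. Define
$$W(u,v)=W_1(u)W_1(v),\qquad W_1(u)=1-\zeta(u/b)-\zeta\{(1-u)/b\}.$$
Each triple of groups will give a pilot estimator of $f$ on $\Omega=[3b,1-3b]^2$. Calling these $\hat f_1$ and $\hat f_2$, we set
$$\hat\psi=\iint W\,(\Delta\mathcal K\hat f_1)(\Delta\mathcal K\hat f_2), \tag{4}$$
and obtain $\hat h$ by substituting $\max(\hat\psi,\kappa/2)$ into (1).

### 3.2. *The pilot estimators*

Let $(I_1,I_2,I_3)$ be one triple. If the latent order is known, let $i(u)$ be the node of rank $\lceil(m+1)u\rceil$ in $I_1$, and define $j(v)$ likewise in $I_2$. The *oracle pilot* is $\hat f(u,v)=A_{i(u)j(v)}/\rho$.

Without the order, we build a coordinate from an adjacency spectral embedding (Sussman et al., 2012). We correct for its noise by deleting edges at random and extrapolating, which adapts the simulation-extrapolation idea of Cook & Stefanski (1994).

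The algorithm uses a large fixed integer $p$, a dimension $K$, and a finite list of triples $(\Gamma,r,\Pi)$. Each triple consists of a curve in $\mathbb R^K$, a radius and a function in $C_c^\infty(\mathbb R^K)$. Lemma A3 constructs $K$ and the list from $(s,L,\kappa)$ alone. Steps 1 and 2 are shared by the two pilots.

*Algorithm* 1. Pilot estimator from the network alone.

Input: the adjacency matrix $A$
Output: a function $\hat f$ on $\Omega$

*Step* 1. Let $\tilde A$ be the submatrix of $A/(m\rho)$ on $V_1$. Take its $K$ eigenvalues $\mu_k$ of largest modulus, with orthogonal eigenvectors $v_k$ of Euclidean length $m^{1/2}$. For $j\in V_1$, let $w_j$ be $(\mu_kv_{kj})_{k\le K}$ with its entries truncated to $[-L,L]$.

*Step* 2. Compute $y_i=(m\rho)^{-1}\sum_{j\in V_1}A_{ij}w_j$ for $i\in V_2$. Select the first $(\Gamma,r,\Pi)$ such that every $y_i$ is within $2r$ of $\Gamma$.

*Step* 3. For $i\in I_1\cup I_2\cup I_3$ and $q=1,\ldots,p$, retain each edge from $i$ to $V_1$ independently with probability $1/q$, giving $A^q_{ij}$. Put
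$$y_i^q=\frac q{m\rho}\sum_{j\in V_1}A_{ij}^qw_j,\qquad k_i(t)=\sum_{q=1}^p\beta_qM_\ell\{t-\Pi(y_i^q)\},$$
where $\sum_q\beta_qP(q)=P(0)$ for all polynomials $P$ of degree less than $p$.

*Step* 4. Put $\hat g_e=m^{-1}\sum_{i\in I_e}k_i$ for $e=1,2,3$, and
$$\hat F(t,t')=\frac{\sum_{i\in I_1,\,j\in I_2}k_i(t)k_j(t')A_{ij}}{m^2\rho\,\hat g_1(t)\hat g_2(t')},\qquad \hat G(t)=\int_{-\infty}^t\hat g_3.$$

*Step* 5. Solve $\hat G\{\hat Q(u)\}=u$ and return $\hat f(u,v)=\hat F\{\hat Q(u),\hat Q(v)\}$.

If a step is undefined, return zero. Roots and integrals can be evaluated on grids of polynomial size, so the running time is polynomial in $n$.

## 4. BANDWIDTH SELECTION

### 4.1. *Selection with the ordering oracle*

Recall that $\nu=\min(2s-4,s-1)$, and define
$$r_n=n^{-4(s-2)/(4s-3)}+n^{-(s-1)/(2s-1)}+(nd)^{-\nu/(2s+1)}. \tag{5}$$

THEOREM 1. *Under the conditions of §2, suppose that $A$, the covariates and the ranks of $\xi_1,\ldots,\xi_n$ are observed. Then $r_n$ is a lower bound. It is attained by (4) with oracle pilots and $\ell=\ell_n$.*

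The first two terms of (5) do not involve $d$, and they dominate in dense networks. Both come from increasing changes of the latent coordinate, which preserve ranks but alter $\psi$. The first is the Bickel–Ritov rate for the integrated squared first derivative of a density of smoothness $s-1$. The second is the rate for estimating that density at an endpoint. Only the third term reflects noise in the edges.

### 4.2. *Selection without the oracle*

THEOREM 2. *Under the conditions of §2, suppose that only $A$ and the covariates are observed.*

(i) *If $a>2/(2s-1)$, then $r_n$ is a lower bound and is attained.*

(ii) *If $a\le2/(2s-1)$, then for every $\delta>0$ the rate $d^{-\nu/2}n^{-\delta}$ is a lower bound and the rate $d^{-\nu/2}n^{\delta}$ is attained.*

*In both cases the upper bound is achieved by (4) and Algorithm 1, which do not use the covariates.*

When $a<2/(2s-1)$, we have $a\nu/2<(1+a)\nu/(2s+1)$ and
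$$\frac{a\nu}2<\frac{\nu}{2s-1}\le\min\left\{\frac{4(s-2)}{4s-3},\frac{s-1}{2s-1}\right\}.$$
Thus the oracle improves the minimax exponent exactly when $a<2/(2s-1)$. For example, take $s=3$. If $a>2/5$, the optimal relative error is $n^{-2/5}$ with or without the oracle. If $a<2/5$, it is $(nd)^{-2/7}$ with the oracle and $d^{-1}$, up to arbitrarily small powers of $n$, without it.

*Remark* 1. The proof of the lower bound in (ii) needs only $d\ge1$. In the regime $d\asymp\log^3n$ simulated by Chandna et al. (2022), no selector based on the network and covariates has relative error decaying polynomially in $n$, uniformly over $\mathcal F$.

*Remark* 2. We take (1) as the target, and make no claim about the risk of the graphon estimator that uses it. Part (ii) identifies the exponent but not subpolynomial factors. Algorithm 1 does not adapt to $s$, and its finite list comes from a compactness argument, so it is a benchmark rather than a practical recommendation.

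## 5. EXAMPLES

*Example* 1. For positive integers $k$, let $f_k(u,v)=1+\frac12\cos(\pi ku)\cos(\pi kv)$. The law of $\cos(\pi k\xi_i)$ does not depend on $k$, so neither does the law of $A$. However, $\psi(f_k)=\pi^4k^4/4$. Smoothness alone therefore does not make $h^*$ identifiable from $A$.

*Example* 2. Let $f(u,v)=F(u)F(v)$ with $F(u)=1+(u-\frac12)+(u-\frac12)^3$. This graphon belongs to $\mathcal F$ when $L$ is large. Apply Algorithm 1 of Chandna et al. (2022), with unit eigenvectors and a fixed rank threshold.

The matrix $A$ is within $o_p(d)$ of the rank-one matrix $\{\rho F(\xi_i)F(\xi_j)\}$ in operator norm. In their notation, it follows that $\hat\alpha_1\to1$ and $\sum_{l\ge2}|\hat\alpha_l|\to0$, so the selected rank is one with probability tending to one. The sorted and rescaled leading eigenvector converges in mean square to $F$ or its reflection. Since $F-1$ is odd about $1/2$, the fitted quadratic coefficient tends to zero. Their estimate of $\psi$ therefore tends to zero, and the ratio of their bandwidth to $h^*$ diverges in probability.

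## APPENDIX

Constants may depend on the fixed parameters but not on $n$ or $f$. All probability statements are uniform over $\mathcal F$. From (3) and $s>2$,
$$n^{-1}\le\ell^{2s-3/2},\quad (nd)^{-1}\lesssim\ell^{2s+1},\quad n^{-1}\le b^{2s-1},\quad n^{-1}\log n\lesssim\ell^{s+1/2}. \tag{A1}$$

In the upper bounds we may treat $\rho$ as known. The edge density $\tilde\rho$ of $V_0$ satisfies $\tilde\rho/\rho=1+O_p(n^{-1/2})$. Given $\tilde\rho$, the other groups follow the model with parameters $(\tilde\rho,\rho f/\tilde\rho)$. The proofs never use $\iint f=1$, so they apply to this model when the procedure is run with constants $(2L,\kappa/2)$. The rescaling changes $h^*$ by a factor $1+O_p(n^{-1/2})$, which is negligible.

### A.1. *Error of the roughness estimator*

Call a pilot *admissible* if $\hat f=f+R+X+Y$ on an event of probability tending to one, where
$$\sup_\Omega E(R^2)\lesssim\ell^{2s},\qquad E\langle X,\Delta\phi\rangle^2\lesssim\frac{\|\Delta\phi\|^2}{nd},\qquad E\langle Y,\Delta\phi\rangle^2\lesssim\frac\lambda n\left(\|\nabla\phi\|^2+\ell^2\|\Delta\phi\|^2\right) \tag{A2}$$
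for every smooth $\phi$ supported in a square of side $\lambda\ge\ell$ contained in $\Omega$.

LEMMA A1. *If the two pilots are admissible, with independent decompositions, then $\hat\psi-\psi(f)=O_p(\ell^{2s-4}+b^{s-1})$.*

*Proof.* Put $D=\Delta f$ and $D_\ell=\mathcal KD$. Expanding (4) gives a deterministic term, terms linear in the noise, and products of independent noise terms.

*Deterministic term.* The function $D^2$ is bounded in $C^{s-2}$. Write $1-W=\{1-W_1(u)\}+W_1(u)\{1-W_1(v)\}$ and expand $D^2$ at the relevant edge of the square. The moment conditions on $\zeta$ give $\iint(1-W)D^2=O(b^{s-1})$.

Since $D-D_\ell=(I-S)^2D$ and $S$ is self-adjoint,
$$\iint W(D_\ell^2-D^2)=\iint W(D_\ell-D)^2-2\langle(I-S)(WD),(I-S)D\rangle.$$
On $\Omega$ we have $(I-S)D=O(\ell^{s-2})$. The function $(I-S)(WD)$ is bounded, is supported in $\Omega$, and equals $(I-S)D$ outside a frame of area $O(b)$. The display is therefore $O(\ell^{2s-4}+b\ell^{s-2})$, which suffices.

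*Linear terms.* These are the inner products of $R$, $X$ and $Y$ with $\Delta\phi$, where $\phi=\mathcal K(WD_\ell)$. Derivatives of $D_\ell$ of order $j$ are $O(1+\ell^{s-2-j})$. Derivatives of $W$ of order $j\ge1$ are $O(b^{-j})$ and are supported on an area $O(b)$. Hence
$$\|\nabla\phi\|\lesssim b^{-1/2}+\ell^{s-3},\qquad\|\Delta\phi\|\lesssim b^{-3/2}+\ell^{s-4},\qquad\|\Delta\phi\|_{L^1}\lesssim b^{-1}+\ell^{s-4}.$$
By (A2), the three root mean squares are at most constant multiples of
$$\ell^s(b^{-1}+\ell^{s-4}),\qquad(nd)^{-1/2}(b^{-3/2}+\ell^{s-4}),\qquad n^{-1/2}(b^{-1/2}+\ell^{s-3}).$$
Each is $O(b^{s-1}+\ell^{2s-4})$ by (A1).

*Product terms.* For a random function $Z$ on $[5b,1-5b]^2$, let $C_Z$ be its second-moment operator. If $Z$ and $Z'$ are independent, the Cauchy–Schwarz inequality gives
$$E\langle WZ,Z'\rangle^2\lesssim\|C_Z\|_{\rm HS}\|C_{Z'}\|_{\rm HS}.$$
Also $\|C_Z\|_{\rm HS}^2\le\|C_Z\|_{\rm op}\operatorname{tr}C_Z$. To bound the operator norm, use (A2) with $\phi=\mathcal K\varphi$ and $\|\varphi\|=1$. To bound the trace, take $\phi$ to be a translate of the kernel of $\mathcal K$, so that $\lambda=2\ell$. For $R$, use its pointwise bound. This gives the following orders.

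| $Z$ | Operator norm | Trace |
|---|---|---|
| $\Delta\mathcal KR$ | $\ell^{2s-4}$ | $\ell^{2s-4}$ |
| $\Delta\mathcal KX$ | $(nd)^{-1}\ell^{-4}$ | $(nd)^{-1}\ell^{-6}$ |
| $\Delta\mathcal KY$ | $n^{-1}\ell^{-2}$ | $n^{-1}\ell^{-3}$ |

By (A1), all three Hilbert–Schmidt norms are $O(\ell^{2s-4})$. □

LEMMA A2. *Let $\eta$ be a random absolutely continuous function on $[3b,1-3b]$. Suppose that $\sup_uE\{\eta(u)^2\}\lesssim1/n$ and $E\langle\eta',\varphi\rangle^2\lesssim\|\varphi\|^2/n$ for all $\varphi\in L^2$. Then $f_u(u,v)\eta(u)$ and $f_v(u,v)\eta(v)$ satisfy the condition on $Y$ in (A2).*

*Proof.* Integration by parts gives
$$\langle f_u\eta,\Delta\phi\rangle=-\int\eta'(u)\left(\int f_u\phi_u\,dv\right)du-\iint\eta(u)\,\nabla f_u\cdot\nabla\phi.$$
By the Cauchy–Schwarz inequality, the two terms have second moments $O(\lambda\|\nabla\phi\|^2/n)$ and $O(\lambda^2\|\nabla\phi\|^2/n)$. The other case is symmetric. □

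### A.2. *Upper bound in Theorem 1*

Let $X(u,v)=\hat f(u,v)-f(\xi_{i(u)},\xi_{j(v)})$. Given the positions, $X$ takes independent centred values, with variances at most $L/\rho$, on cells of area $(m+1)^{-2}$. It therefore satisfies (A2).

Let $u+\eta(u)$ be the linear interpolant, at the points $k/(m+1)$, of $0$, the ordered positions in $I_1$, and $1$. On each cell, $1+\eta'$ is $m+1$ times a uniform spacing. These values have variance $m/(m+2)$ and covariance $-1/(m+2)$, so
$$E\langle\eta',\varphi\rangle^2\le\|\varphi\|^2/(m+1).$$
The moments of the beta distribution give $E\{\eta(u)^4\}\lesssim n^{-2}$, and $\xi_{i(u)}$ differs from $u+\eta(u)$ by at most one spacing. Defining $\tilde\eta$ in the same way from $I_2$, we obtain
$$f(\xi_{i(u)},\xi_{j(v)})=f+f_u\eta(u)+f_v\tilde\eta(v)+R,\qquad E(R^2)\lesssim n^{-2}\le\ell^{2s}.$$
The pilot is admissible by Lemma A2, and the two pilots use disjoint groups. Lemma A1 completes the proof, since $\ell^{2s-4}+b^{s-1}\asymp r_n$ when $\ell=\ell_n$. □

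### A.3. *Upper bounds in Theorem 2*

Define $\gamma(u)=m^{-1}\sum_{j\in V_1}f(u,\xi_j)w_j$ and $T=\Pi\circ\gamma$.

LEMMA A3. *The dimension $K$ and the finite list can be chosen so that, with probability tending to one, Step 2 succeeds, $\|T\|_{C^s}\lesssim1$ and $|T'|\ge1$ on $[0,1]$.*

*Proof.* Let $\tilde P=\{f(\xi_j,\xi_k)/m\}_{j,k\in V_1}$, and let $\|\cdot\|_m$ be the root mean square norm on $\mathbb R^m$. By the matrix Bernstein inequality (Tropp, 2012), the conditionally centred adjacency matrix on $V_1$ has operator norm exceeding $t$ with probability at most $2m\exp\{-t^2/(2Lm\rho+2t/3)\}$. Thus $\|\tilde A-\tilde P\|_{\rm op}=o_p(1)$.

Rounding the first argument of $f$ to a grid shows that $\tilde P$ is within $L/K$ of a matrix of rank at most $K$. Hence $|\mu_{K+1}|\le L/K+o_p(1)$. The entries of $\tilde Pv_k$ lie in $[-L,L]$, so truncation changes $\mu_kv_k=\tilde Av_k$ by $o_p(1)$ in $\|\cdot\|_m$.

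For $u\ne v$, put
$$g(y)=\frac{f(u,y)-f(v,y)}{u-v},\qquad\tilde g(x)=\int f(x,y)g(y)\,dy,\qquad z=\{g(\xi_j)\}_{j\in V_1}.$$
The function $g$ is bounded by $L$ and is $L$-Lipschitz. The preceding bounds and the Glivenko–Cantelli theorem give, uniformly in $u$ and $v$,
$$\frac{|\gamma(u)-\gamma(v)|}{|u-v|}\ge\|\tilde Az\|_m-L|\mu_{K+1}|-o_p(1)\ge\|\tilde g\|-\frac{L^2}K-o_p(1).$$
Now $\{\tilde g(u)-\tilde g(v)\}/(u-v)=\|g\|^2\ge\kappa^2$ and $|\tilde g''|\le L^2$. Therefore $\tilde g'\ge\kappa^2/2$ on an interval of length $\kappa^2/(2L^2)$, and $\|\tilde g\|\ge3c_0$ for some $c_0=c_0(L,\kappa)>0$.

Take $K\ge L^2/c_0$. With probability tending to one, $\gamma$ then lies in the set $\mathcal C$ of curves whose coordinates have $C^s$ norm at most $L^2$ and which satisfy $|\gamma(u)-\gamma(v)|\ge c_0|u-v|$. This set is compact in $C^1$.

Each $\gamma_0\in\mathcal C$ is an embedding, so its inverse extends from its image $\Gamma$ to a $C^1$ function on $\mathbb R^K$. Cutting off, smoothing and rescaling this function gives $\Pi\in C_c^\infty$ with $(\Pi\circ\gamma_0)'\ge2\sup|\gamma_0'|/c_0$. If $\gamma\in\mathcal C$ has its image in $\Gamma$, then
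$$|\Pi\{\gamma(u)\}-\Pi\{\gamma(v)\}|\ge2|\gamma(u)-\gamma(v)|/c_0\ge2|u-v|.$$
By compactness, there is an $r>0$ such that $|(\Pi\circ\gamma)'|\ge1$ for every $\gamma\in\mathcal C$ whose image lies within $3r$ of $\Gamma$. Finitely many of the supremum-norm balls with centres $\gamma_0$ and radii $r$ cover $\mathcal C$. Their triples form the list.

Bernstein's inequality gives $\max_{i\in V_2}|y_i-\gamma(\xi_i)|=o_p(1)$, and the largest gap between these $\xi_i$ is $o_p(1)$. Hence, with probability tending to one, some triple passes Step 2, and the image of $\gamma$ lies within $3r$ of $\Gamma$ for every triple that passes. □

From now on, condition on the positions and edges within $V_0\cup V_1\cup V_2$, on the event of Lemma A3. Reflection of the latent interval preserves $\psi$, so we may assume $T'\ge1$. The inverse $G=T^{-1}$ is bounded in $C^s$, and $G'$ is bounded away from zero. The pairs $(\xi_i,k_i)$ are independent and identically distributed, and the two pilots are independent.

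Assume that
$$\ell d^{1/2}\gtrsim n^{c}\quad\text{for some }c>0. \tag{A3}$$
Given $\xi_i$, Bernstein's inequality shows that $\max_q|y_i^q-\gamma(\xi_i)|\le d^{-1/2}\log n$ except with probability $O\{\exp(-c'\log^2n)\}$. On the exceptional event, redefine $k_i=M_\ell\{\cdot-T(\xi_i)\}$. With probability tending to one this leaves the estimator unchanged, and it changes the expectations below by less than any power of $n$. We then always have
$$\int k_i=1,\qquad|k_i(t)|\lesssim\ell^{-1}1\{|t-T(\xi_i)|\le\ell\},\qquad|k_i'|\lesssim\ell^{-2}. \tag{A4}$$

LEMMA A4. *Assume (A3) and take $p$ sufficiently large. Uniformly for $u\in[2b,1-2b]$ and $t=T(u)$, and for integers $1\le j<s$,*
$$E\{k_i(t)\}=G'(t)+o(1),\qquad E\{k_i(t)(\xi_i-u)^j\}=O(\ell^s),\qquad E\int_{-\infty}^tk_i=u+O(\ell^s).$$

*Proof.* Given $\xi_i=z$, the vector $y_i^q$ has mean $\gamma(z)$. The $r$th cumulant of $\mathrm{Ber}(x)$ is a polynomial $\sum_{e=1}^rc_{re}x^e$. The cumulant of $y_i^q$ with multi-index $\alpha$ of order $r\ge2$ is therefore
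$$(m\rho)^{-r}\sum_{l\in V_1}w_l^\alpha\sum_{e=1}^rc_{re}q^{r-e}\{\rho f(z,\xi_l)\}^e.$$
This is a polynomial in $q$ of degree less than $r$. Its value at $q=0$, as a function of $z$, has $C^1$ norm $O(n^{1-r})=O(n^{-r/2})$. Consequently each central moment of order $r<p$ is a polynomial in $q$ of degree less than $p$, whose value at zero has $C^1$ norm $O(n^{-r/2})$. The first central moment is zero.

Expand $y\mapsto M_\ell\{t-\Pi(y)\}$ about $\gamma(z)$ to degree $p-1$. The expected remainder is $O\{\ell^{-1}(\ell^{-1}d^{-1/2}\log n)^p\}$, which is $O(1/n)$ for large $p$ by (A3). Summing with the weights $\beta_q$ and using the chain rule gives
$$E\{k_i(t)\mid\xi_i=z\}=M_\ell\{t-T(z)\}+\sum_{e=1}^{p-1}c_e(z)M_\ell^{(e)}\{t-T(z)\}+O(1/n), \tag{A5}$$
where $\|c_e\|_{C^1}\lesssim n^{-\max(e,2)/2}$. The same argument gives (A5) with $k_i$ and $M_\ell$ replaced by their primitives.

Integrate over $z=G(y)$. For the first and third assertions, the leading terms are $(M_\ell*G')(t)=G'(t)+O(\ell)$ and $(M_\ell*G)(t)=u+O(\ell^s)$. For the second, $\{G(y)-u\}^jG'(y)$ is within $O(\ell^s)$ of a polynomial in $y-t$ without constant term, when $|y-t|\le\ell$. Its integral against $M_\ell(t-y)$ is thus $O(\ell^s)$.

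It remains to bound the sum in (A5). Its contribution to the first assertion is $O\{1/(n\ell^2)\}=o(1)$. In the second, the factor multiplying $M_\ell^{(e)}(t-y)$ is linear in $y-t$ up to $O(\ell^2\|c_e\|_{C^1})$. In the third, the factor multiplying $M_\ell^{(e-1)}(t-y)$ is constant up to $O(\ell\|c_e\|_{C^1})$. In both cases the term $e=1$ contributes $O(1/n)$. For $e\ge2$, the linear or constant part integrates to zero, leaving $O(n^{-e/2}\ell^{2-e})=O(1/n)$. Finally, $1/n\le\ell^s$. □

LEMMA A5. *Under the conditions of Lemma A4, Algorithm 1 gives an admissible pilot if $C_0$ is sufficiently large.*

*Proof.* Put $\bar g=E(k_i)$ and $\mathcal T=[T(2b),T(1-2b)]$. By (A4) and Bernstein's inequality on a fine grid, with probability tending to one,
$$\max_e\sup|\hat g_e-\bar g|\lesssim\left(\frac{\log n}{n\ell}\right)^{1/2}\lesssim\ell^{1/2},\qquad\sup|\hat G-E\hat G|\lesssim\left(\frac{\log n}n\right)^{1/2}. \tag{A6}$$

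*The quantile function.* Extend $G$ by zero and one outside the range of $T$. By (A4), $\sup|E\hat G-G|\lesssim\ell$. For large $C_0$, on the event (A6), every solution of $\hat G(t)=u\in[3b,1-3b]$ therefore lies in $\mathcal T$. There $\hat g_3$ is bounded above and below by positive constants, by Lemma A4. Thus $\hat Q$ is unique and bi-Lipschitz.

Let $\eta(u)=-(\hat G-E\hat G)\{T(u)\}$. Lemma A4 gives
$$G\{\hat Q(u)\}-u=-(\hat G-E\hat G)\{\hat Q(u)\}+O(\ell^s).$$
Hence $|\hat Q-T|\lesssim(n^{-1}\log n)^{1/2}+\ell^s$. Using (A6) again, and then (A1),
$$G\{\hat Q(u)\}=u+\eta(u)+O(\ell^s+\ell^{-1/2}n^{-1}\log n)=u+\eta(u)+O(\ell^s).$$
With $F(t,t')=f\{G(t),G(t')\}$, it follows that
$$F\{\hat Q(u),\hat Q(v)\}=f+f_u\eta(u)+f_v\eta(v)+O(\ell^s). \tag{A7}$$
By (A4), $E\{\eta(u)^2\}\lesssim1/n$ and
$$E\langle\eta',\varphi\rangle^2\le m^{-1}E\left[\int k_i\{T(u)\}T'(u)\varphi(u)\,du\right]^2\lesssim\|\varphi\|^2/n.$$
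Lemma A2 therefore applies to $\eta$.

*The regression function.* On $\mathcal T^2$, write $\hat F-F=(U_1+U_2)/(\hat g_1\otimes\hat g_2)$, where
$$U_1=m^{-2}\sum_{i,j}k_i(t)k_j(t')\{A_{ij}/\rho-f(\xi_i,\xi_j)\},$$
$$U_2=m^{-2}\sum_{i,j}k_i(t)k_j(t')\{f(\xi_i,\xi_j)-F(t,t')\}.$$
Taylor expansion of $f$ about $\{G(t),G(t')\}$, with (A4) and Lemma A4, gives $E(U_2)=O(\ell^s)$.

Let $\varphi$ be supported in a square of side $O(\lambda)$ in $\mathcal T^2$, where $\lambda\ge\ell$. Let $\bar\varphi(u,v)$ be the average of $|\varphi|$ over the square of side $2\ell$ centred at $\{T(u),T(v)\}$. Then $\|\bar\varphi\|\lesssim\|\varphi\|$, and $\bar\varphi$ is supported in a square of side $O(\lambda)$.

The statistic $\langle U_1,\varphi\rangle$ averages conditionally independent centred terms with variances $O\{\bar\varphi(\xi_i,\xi_j)^2/\rho\}$. The statistic $\langle U_2,\varphi\rangle$ is a two-sample $U$-statistic whose kernel is $O\{\ell\bar\varphi(\xi_i,\xi_j)\}$. Its two first-order projections have second moments $O(\lambda\ell^2\|\bar\varphi\|^2)$, by the Cauchy–Schwarz inequality. Thus
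$$E\langle U_1,\varphi\rangle^2\lesssim\frac{\|\varphi\|^2}{nd},\qquad\mathrm{var}\langle U_2,\varphi\rangle\lesssim\ell^2\left(\frac\lambda n+\frac1{n^2}\right)\|\varphi\|^2\lesssim\frac{\lambda\ell^2}n\|\varphi\|^2. \tag{A8}$$
The same calculations at a point give
$$E(U_1^2)+\mathrm{var}(U_2)\lesssim(nd\ell^2)^{-1}+\ell/n\lesssim\ell^{2s-1}.$$
On the event (A6), we obtain
$$\hat F=F+\frac{U_1}{\bar g\otimes\bar g}+\frac{U_2-EU_2}{\bar g\otimes\bar g}+R_0,\qquad|R_0|\lesssim\ell^s+\ell^{1/2}(|U_1|+|U_2-EU_2|).$$
The bound on $R_0$ has second moment $O(\ell^{2s})$.

Now evaluate this identity at $\{\hat Q(u),\hat Q(v)\}$. The function $\hat Q$ is independent of $(U_1,U_2)$. Set the two fractions to zero when the part of (A6) concerning $I_3$ fails, and set the remainders to zero when any part fails. Conditionally on $\hat Q$, a bi-Lipschitz change of variables preserves (A8). The first fraction is thus a valid $X$ in (A2), and the second is a valid $Y$. Combining this with (A7) proves admissibility. □

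If $a>2/(2s-1)$, then $(1+a)/(2s+1)<a/2$, so $\ell=\ell_n$ satisfies (A3). Lemmas A1 and A5 give the rate $r_n$.

If $a\le2/(2s-1)$, we may assume that $\delta<a\nu/2$ and take $\ell=n^{-a/2+\delta/\nu}$. Then (3) and (A3) hold with $b\asymp\ell$, and the rate is $\ell^\nu\asymp d^{-\nu/2}n^\delta$. □

### A.4. *Lower bounds in Theorems 1 and 2(i)*

We use Le Cam's argument. Suppose that two priors on $\mathcal F$ have values of $\psi$ separated by a constant multiple of $r$, and give data distributions within total variation distance $1/2$. Every test between them then has an error probability of at least $1/4$. Since $\kappa\le\psi\le4L^2$ on $\mathcal F$, it follows from (1) that $r$ is a lower bound.

Let $F_0(u)=3(1+u)^2/14$ and $f_0(u,v)=F_0(u)+F_0(v)$. If $g$ is symmetric, $\iint g=0$ and $\|g\|_{C^s}\le1/20$, then $f_0+g\in\mathcal F$ and its edge probabilities lie in $[\rho/3,9/10]$. Since $\Delta f_0=6/7$,
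$$\psi(f_0+g)-\psi(f_0)=\frac{12}7\iint\Delta g+\|\Delta g\|^2. \tag{A9}$$

Fix a nonzero smooth function $B$ supported in $(0,1)$. Fix also a smooth $B_*$ on $[0,\infty)$ that vanishes beyond $1/2$, with $B_*(0)=0$ and $B_*'(0)=1$. Choose both to have vanishing moments of orders zero and one. Below, $c$ is a small constant, $1/\lambda$ is an integer, cell indices run from $0$ to $1/\lambda-1$, and the $\omega$ are independent random signs. Each alternative is compared with $f_0$.

*Changes of coordinate.* Klopp et al. (2017) perturbed the latent distribution to obtain lower bounds for step graphons. We do so smoothly, with random perturbations as in Bickel & Ritov (1988). Take either
$$\alpha(t)=c\lambda^s\sum_k\omega_kB(t/\lambda-k),\qquad\lambda\asymp n^{-2/(4s-3)}, \tag{A10}$$
or
$$\alpha(t)=c\lambda^sB_*(t/\lambda),\qquad\lambda\asymp n^{-1/(2s-1)}. \tag{A11}$$
Let $Q$ be the inverse of $t\mapsto t+\alpha(t)$, and set $f(u,v)=f_0\{Q(u),Q(v)\}$. Then $g(u,v)=H(u)+H(v)$ with $H=F_0\circ Q-F_0$. We have $\|H\|_{C^s}\lesssim c$ and $\int H=-\int F_0'\alpha=0$, so $f\in\mathcal F$.

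Reveal $t_i=Q(\xi_i)$, which are independent with density $1+\alpha'$. Given these, the law of the network and the ranks does not depend on $\alpha$. The covariates have conditional means $t_i+\alpha(t_i)$. Replacing these means by $t_i$ costs Kullback–Leibler divergence $O(n\|\alpha\|^2)=o(1)$. It therefore suffices to compare the laws of $(t_i)$.

For (A10), with $\omega'$ an independent copy of $\omega$, the chi-squared divergence of the mixture satisfies
$$1+\chi^2=E\left(1+c^2\lambda^{2s-1}\|B'\|^2\sum_k\omega_k\omega_k'\right)^n\le\exp(Cc^4n^2\lambda^{4s-3}).$$
For (A11), $1+\chi^2\le\exp(Cc^2n\lambda^{2s-1})$. Both divergences are small when $c$ is small.

Under (A10), $H$ vanishes near the endpoints, so $\iint\Delta g=0$. Moreover,
$$H''=-\left\{\frac{F_0'\alpha''}{(1+\alpha')^3}\right\}\circ Q+O(\lambda^{s-1}).$$
Hence $\|\Delta g\|^2=2\|H''\|^2\gtrsim\lambda^{2s-4}$ for every choice of signs. Under (A11),
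$$\iint\Delta g=-2H'(0)=2F_0'(0)\{1-(1+c\lambda^{s-1})^{-1}\}\gtrsim\lambda^{s-1}.$$
By (A9), the first two terms of (5) are lower bounds.

*Changes of edge probabilities.* Now reveal all the $\xi_i$, so that the ranks and covariates add no information. Take $\lambda\asymp(nd)^{-1/(2s+1)}$.

The choice $g=-c\lambda^s\{B_*(u/\lambda)+B_*(v/\lambda)\}$ has $\iint\Delta g=2c\lambda^{s-1}$. Its Kullback–Leibler divergence is $O(nd\|g\|^2)=O(c^2)$.

Next take
$$g=c\lambda^s\sum_{k\ne l}\omega_{kl}B(u/\lambda-k)B(v/\lambda-l),\qquad\omega_{kl}=\omega_{lk}.$$
Then $\iint\Delta g=0$ and $\|\Delta g\|^2\asymp\lambda^{2s-4}$. Let $n_k$ count the positions in cell $k$. Conditionally on the positions, $\cosh x\le\exp(x^2/2)$ gives
$$1+\chi^2\le e^Z,\qquad Z=Cc^4\rho^2\lambda^{4s}\sum_{k<l}n_k^2n_l^2.$$
Since $n\lambda\ge1$, we have $E(Z)\lesssim c^4(nd)^2\lambda^{4s+2}\lesssim c^4$. The total variation distance is at most $E\min\{1,(e^Z-1)^{1/2}\}\le2E(Z^{1/2})=O(c^2)$.

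These two constructions give the lower bound $\lambda^\nu$, which is the third term of (5). □

### A.5. *Lower bound in Theorem 2(ii)*

We match moments, as in Lepski et al. (1999). To handle the covariates, we match the joint moments of a node's position and its perturbation.

LEMMA A6. *For each integer $p\ge1$ there are smooth functions $B_0,B_1,B_2$ on $[0,1]$ with integral zero, for which $\int z^iB_e(z)^j\,dz$ does not depend on $e$ when $0\le i,j\le p$. The functions $B_0$ and $B_1$ vanish near both endpoints, and $\|B_1''\|>\|B_0''\|$. The function $B_2$ vanishes near $1$, and $B_2'(0)=-1$.*

*Proof.* Choose $B_0$ supported in $(0,1)$, with integral zero and equal to $e^z$ on $[1/2,3/4]$. On this interval, the derivatives at $B_0$ of the moment functionals with $j\ge1$ are represented by the linearly independent functions $jz^ie^{(j-1)z}$. By the inverse function theorem, any sufficiently small change in these moments can be produced by a smooth perturbation supported in $(1/2,3/4)$.

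Add to $B_0$ a smooth function supported in $[0,1/4]$ with arbitrarily small supremum norm. For $B_1$, choose it to vanish near zero and to have a second derivative of large $L^2$ norm. For $B_2$, choose it to have slope $-1$ at zero. The moments change arbitrarily little. Changes on disjoint supports add, so a perturbation in $(1/2,3/4)$ restores all the moments, including the integral. □

Extend these functions by zero. Take $\lambda\asymp d^{-1/2}n^{-\delta/\nu}$ and $p>\nu/\delta$, and consider graphons $f_0+H(u)+H(v)$. For small $c$, the following two pairs lie in $\mathcal F$.

The first pair has $H(u)=c\lambda^s\sum_kB_e(u/\lambda-k)$ for $e=0,1$. By (A9), its values of $\psi$ differ by $2c^2\lambda^{2s-4}(\|B_1''\|^2-\|B_0''\|^2)$.

The second pair has $H(u)=c\lambda^sB_e(u/\lambda)$ for $e=0,2$. Its values of $\psi$ differ by $(24/7)c\lambda^{s-1}+O(\lambda^{2s-3})$.

One of these differences has order $\lambda^\nu\asymp d^{-\nu/2}n^{-\delta}$. It remains to show that neither pair can be distinguished.

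Put $\theta_i=F_0(\xi_i)+H(\xi_i)$, so that the edge probabilities are $\rho(\theta_i+\theta_j)$. Pass from one hypothesis to the other by switching the function $H$ for one node at a time. When node $i$ is switched, condition on $(\xi_j,\theta_j)_{j\ne i}$. Its covariate and edges are then independent of the other observations. Their law is $\int P\{u,F_0(u)+H(u)\}\,du$, where
$$P(u,\theta)=N(u,\sigma^2)\otimes\bigotimes_{j\ne i}\mathrm{Ber}\{\rho(\theta+\theta_j)\}.$$

The Bernoulli product is a polynomial in $\theta$, so it extends to complex $\theta$ near the relevant real range. Write $y$ for the imaginary part of $\theta$, and $\pi_j$ for the real part of $\rho(\theta+\theta_j)$. The $j$th factor has total variation norm at most
$$1+\frac{\rho^2y^2}{2\pi_j(1-\pi_j)}\le1+C\rho y^2.$$
The product thus has norm at most $\exp(Cdy^2)$. Cauchy's estimate, on a circle whose radius is a small multiple of $d^{-1/2}$, bounds its $r$th derivative by $C_rd^{r/2}$. Derivatives of the Gaussian factor are bounded in total variation.

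On each cell of length $\lambda$, the map $(u,z)\mapsto P\{u,F_0(u)+z\}$ is therefore within $C(\lambda d^{1/2})^p$ of a polynomial of degree $p-1$ in $(u,z)$, for $|z|\le\lambda$. By Lemma A6, the integral of this polynomial over the cell along $z=H(u)$ is the same under both hypotheses. Summing over cells and then over the $n$ switches, the total variation distance between the two laws of the network and covariates is at most
$$Cn(\lambda d^{1/2})^p\lesssim n^{1-p\delta/\nu}\to0.$$
This completes the proof. □
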